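# Information Freshness in Power-Efficient Status Update Systems: A Short Derivation and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract—** We revisit the tandem computation-transmission queue of Rafiee, Zou, Ozel and Subramaniam. The computation server stays OFF for $T_o$ time units, waits for a Poisson job arrival, and processes the job for an i.i.d. time with an arbitrary distribution of finite mean. The transmission server is exponential and non-preemptive, and it has one buffer position with a waiting deadline $\tau\le T_o$. We derive the average Age of Information (AoI) and the average peak AoI in closed form from two one-step linear recursions and a telescoping sum. The derivation also shows that the original expressions omit the dependence between a packet's computation time and the state in which it finds the transmitter. They are exact for constant computation times. For every other distribution they underestimate the average peak AoI, and they overestimate the average AoI when $\tau>0$ and the variance is finite. We give both errors exactly.

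## I. Introduction

A sensor that saves power by switching off its processor pays for it in the freshness of its reports. Rafiee, Zou, Ozel and Subramaniam [1] quantify this cost with the AoI metric [2] in a tandem queue, where a processor with an OFF state feeds a transmitter with a packet deadline. Their model combines the tandem systems of [3], [4] with the deadlines of [5]. Their main result is a pair of closed-form expressions, one for the average AoI and one for the average peak AoI, a metric due to [6].

The derivation in [1] is the only one we know for this model. It passes to an equivalent queue in which discarded packets are served in batches. It represents the wait in that queue as a stopped random sum with two exit conditions and evaluates the sum by Wald's identity. It then computes four conditional expectations, two for each metric.

In this paper we need none of these steps. We stay in the original queue and track two numbers at each arrival: whether the transmitter is busy, and how far its current packet lags behind the new one. Each satisfies a linear recursion, and both metrics follow by taking expectations. The only outside facts used are basic properties of the Poisson process and the ergodic theorem for functions of an i.i.d. sequence.

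The expressions printed in [1] are not correct in general, so we prove their corrected form. Our main result is that (9) and (10) below hold almost surely for all rates $\lambda,\mu>0$, all $0\le\tau\le T_o$, and every computation time distribution with finite mean. This covers the whole model of [1]. Replacing one conditional mean in these formulas by the unconditional mean gives the expressions of [1].

Several ingredients come from earlier work. Reference [7] subtracts the transmitter's age from the receiver's and integrates the piecewise constant remainder between arrivals. Letting an exponential server run while it is idle is the standard uniformization device, which appears in AoI analysis as the fake updates of [8]. Reference [9] splits the average age of a blocking queue into the age of the admitted stream and the mean service time. Reference [10] shows that initial packet ages affect the average AoI through a correlation term, and [11] uses an age recursion at arrival epochs for slotted first come first serve queues. Our contribution is the pair of recursions for the deadline queue and the correction that they yield.

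## II. System Model

### A. Power Efficient Computing

The computation server repeats three phases. It is OFF for $T_o\ge0$ time units, ON-Idle for an exponential time $I_i$ of rate $\lambda$, and ON-Busy for a time $P_i\ge 0$. The $P_i$ are i.i.d. with $\mathbb E[P]<\infty$, and we write $M_P(\gamma)=\mathbb E[e^{-\gamma P}]$. All phase durations and transmission times are independent.

Packet $i$ receives its time stamp $t_i$ when its computation begins, and it reaches the transmitter at $a_i=t_i+P_i$. The gaps between time stamps and between arrivals are, respectively,

$$X_i=t_i-t_{i-1}=P_{i-1}+T_o+I_i,\qquad Y_i=a_i-a_{i-1}=T_o+I_i+P_i .$$

Both have mean $m=T_o+\frac1\lambda+\mathbb E[P]$, and $\mathbb E[Y^2]=m^2+\frac1{\lambda^2}+\mathrm{Var}(P)$.

### B. Packet Deadlines

Transmissions are non-preemptive and exponential with rate $\mu$. A packet that finds the transmitter busy waits in the buffer, and it is discarded if its transmission has not begun within $\tau$ time units. As in [1], we assume $0\le\tau\le T_o$. Since $Y_i>\tau$, every arrival finds the buffer empty, so the rule for replacing a buffered packet is never invoked.

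The power constraint and the relation $1/\mu=g(\mathbb E[P])$ in [1] only restrict the choice of parameters. Our formulas hold with or without them.

The AoI is $\Delta(t)=t-u(t)$, where $u(t)$ is the time stamp of the last delivered packet. We write $\mathbb E[\Delta]$ for its long-run time average, and $\mathbb E[PAoI]$ for the long-run average of its values just before deliveries.

### C. Poisson Clock Model

We generate the transmission times with a Poisson clock of rate $\mu$ that is independent of the computation server. Each tick completes the transmission in progress, if there is one. By memorylessness, this gives the system described above.

Call $(a_{i-1},a_i]$ *cycle $i$*. The cycles, each described by $I_i$, $P_i$ and the positions of its ticks relative to its start, are i.i.d. Let $R_i$ be the time from $a_{i-1}$ to the next tick. It is exponential with rate $\mu$, and it is independent of $Y_i$ and of all earlier cycles.

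A cycle with at least two ticks empties the transmitter whatever happened before, and such cycles have positive probability. We may therefore index the cycles by all integers and run the queue from the last such cycle. A system with any initial state agrees with this one after a finite time. All per-packet quantities are then stationary functions of an i.i.d. sequence, so their empirical averages converge almost surely to their means.

In particular, suppose that the area under a nonnegative curve is divided among the packets, with mean $A$ per packet. Then the time average of the curve is $A/m$. In our applications, all earlier areas are complete whenever an arrival finds the transmitter empty. These arrivals have positive frequency, so monotonicity of the integral extends the limit from them to all times.

## III. Average AoI and Average Peak AoI

Let $B_i$ be the indicator that packet $i$ finds the transmitter busy. Let $D_i$ be $t_i$ minus the time stamp of the packet in transmission just after $a_i$. Define two indicators that depend on cycle $i$ alone:

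- $U_i=1$ if the cycle has no tick;
- $V_i=1$ if the cycle has exactly one tick, and this tick lies in its first $\tau$ time units.

We claim that

$$B_i=U_i+V_iB_{i-1},\qquad D_i=X_iB_i+U_iD_{i-1}. \tag{1}$$

Just after $a_{i-1}$, one packet is in transmission, and packet $i-1$ is in the buffer exactly when $B_{i-1}=1$. If $U_i=1$, the same transmission is still running at $a_i$, so $B_i=1$ and $D_i=X_i+D_{i-1}$. If $U_i=0$, that transmission has ended. Packet $i$ then finds the transmitter busy exactly when packet $i-1$ was buffered, the first tick met its deadline, and no second tick followed. This is the event $V_iB_{i-1}=1$, and on it $D_i=X_i$. Otherwise packet $i$ starts at once and $D_i=0$. This proves (1).

Given $(I_i,P_i)$, the means of $U_i$ and $V_i$ are $e^{-\mu Y_i}$ and $\mu\tau e^{-\mu Y_i}$. Their unconditional means are therefore

$$q=\frac{\lambda e^{-\mu T_o}}{\lambda+\mu}M_P(\mu),\qquad r=\mu\tau q .$$

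Write $p_B=\mathbb E[B_i]$. Since $B_{i-1}$ is independent of cycle $i$, the first recursion gives

$$\mathbb E[B_i\mid I_i,P_i]=(1+\mu\tau p_B)e^{-\mu Y_i}. \tag{2}$$

Taking expectations gives $p_B=q+rp_B$, that is, $p_B=q/(1-r)$. Equation (2) also says that conditioning on $B_i=1$ reweights the law of $(I_i,P_i)$ by $e^{-\mu I_i}e^{-\mu P_i}$. Hence

$$\mathbb E[I_i\mid B_i=1]=\frac1{\lambda+\mu},\qquad \mathbb E[P_i\mid B_i=1]=\widehat P:=\frac{\mathbb E[Pe^{-\mu P}]}{M_P(\mu)}. \tag{3}$$

The first recursion and (3) also give $\mathbb E[P_{i-1}B_i]=q\,\mathbb E[P]+rp_B\widehat P$.

Now iterate the second recursion back to the last cycle containing a tick. This yields $D_i=\sum_{k\ge0}X_{i-k}B_{i-k}U_{i-k+1}\cdots U_i$, where the $k$th term has mean $q^k\,\mathbb E[X_iB_i]$. Using $X_i=T_o+I_i+P_{i-1}$ and $q=(1-r)p_B$, we get

$$\mathbb E[D]=\frac{p_B}{1-q}\left(T_o+\frac1{\lambda+\mu}+(1-r)\mathbb E[P]+r\widehat P\right). \tag{4}$$

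Both formulas below also use the constant

$$h=\mathbb E[R_i\mathbf 1_{R_i\le\tau}]=\frac{1-(1+\mu\tau)e^{-\mu\tau}}{\mu}. \tag{5}$$

### A. Average AoI

Let $v(t)$ be the time stamp of the last packet to reach the transmitter, and let $s(t)$ be that of the last packet to begin transmission. We split the age into three nonnegative parts,

$$\Delta(t)=[t-v(t)]+[v(t)-s(t)]+[s(t)-u(t)],$$

and find the mean area per packet of each.

*1) Area under $t-v(t)$:* In cycle $i$, this part starts at $P_{i-1}$ and grows with slope one for a time $Y_i$, which is independent of $P_{i-1}$. The mean area is

$$m\,\mathbb E[P]+\tfrac12\mathbb E[Y^2]. \tag{6}$$

*2) Area under $v(t)-s(t)$:* In cycle $i$, this part starts at $D_{i-1}$. If $R_i\le\tau$, it is zero from the first tick on. Otherwise no transmission begins before $a_i$, and it stays constant for the whole cycle. The area is thus $D_{i-1}(R_i\mathbf 1_{R_i\le\tau}+Y_i\mathbf 1_{R_i>\tau})$. Since $D_{i-1}$, $R_i$ and $Y_i$ are independent, its mean is

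$$\mathbb E[D]\,(h+me^{-\mu\tau}). \tag{7}$$

*3) Area under $s(t)-u(t)$:* For a transmitted packet $i$, let $S_i$ be its transmission time and let $G_i$ be $t_i$ minus the time stamp of the previously transmitted packet. For a discarded packet, set $G_i=S_i=0$. The sum of the $G_i$ telescopes, so $\mathbb E[G]=\lim_n t_n/n=m$.

This part equals $G_i$ while packet $i$ is in transmission, and it vanishes while the transmitter is idle. The value of $G_i$ is already determined when the transmission begins, so the mean area is

$$\mathbb E[G_iS_i]=m/\mu. \tag{8}$$

Adding (6)–(8), dividing by $m$ and inserting (4), we obtain the average AoI:

$$\boxed{\;\mathbb E[\Delta]=\mathbb E[P]+\frac1\mu+\frac{\mathbb E[Y^2]}{2m}+\frac{p_B\,(h+me^{-\mu\tau})}{m(1-q)}\left(T_o+\frac1{\lambda+\mu}+(1-r)\mathbb E[P]+r\widehat P\right).\;} \tag{9}$$

Both sides are infinite if $\mathbb E[P^2]=\infty$.

### B. Average Peak AoI

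Packet $i$ is discarded exactly when $B_i=1$ and $R_{i+1}>\tau$. This has probability $p_D=p_Be^{-\mu\tau}$. If the packet is delivered, the age just before its delivery is

$$G_i+P_i+B_iR_{i+1}+S_i .$$

Count each of these four terms as zero for a discarded packet. Since $R_{i+1}$ is independent of $(B_i,P_i)$, their means are

$$m,\qquad \mathbb E[P]-p_D\widehat P,\qquad p_Bh,\qquad \frac{1-p_D}{\mu},$$

where the second uses (3). Dividing their sum by the delivered fraction $1-p_D$, we obtain the average peak AoI:

$$\boxed{\;\mathbb E[PAoI]=\frac1\mu+\frac{m+\mathbb E[P]-p_D\widehat P+p_Bh}{1-p_D}.\;} \tag{10}$$

This completes the proof of the main result. $\blacksquare$

### C. Comparison with the Expressions in [1]

Our $p_B$ agrees with that of [1]. In our notation, the probability called $\Pr[(b)]$ there is $q(e^{\mu\tau}-1)/(1-q)$, so the mean wait $\mathbb E[W_i]$ computed there simplifies to

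$$w=\frac{h+me^{-\mu\tau}}{1-q}.$$

Using $q(1+\mu\tau p_B)=p_B$, the final expressions of [1] for the average AoI and the average peak AoI become

$$\Delta'=\mathbb E[P]+\frac1\mu+\frac{\mathbb E[Y^2]}{2m}+\frac{p_Bw}{m}\left(T_o+\frac1{\lambda+\mu}+\mathbb E[P]\right),$$

$$PAoI'=\mathbb E[P]+m+\frac1\mu+\frac{(1-q)p_Bw}{1-p_D}.$$

These are (9) and (10) with $\widehat P$ replaced by $\mathbb E[P]$. The replacement occurs where [1] conditions on the state found by packet $i-1$ but keeps $\mathbb E[P]$ as the mean of $P_{i-1}$. A packet that is computed quickly is more likely to find the transmitter busy, and by (3) its conditional mean is $\widehat P$. For finite $\mathbb E[P^2]$, the errors are

$$\Delta'-\mathbb E[\Delta]=\frac{rp_Bw}{m}\big(\mathbb E[P]-\widehat P\big),\qquad \mathbb E[PAoI]-PAoI'=\frac{p_D}{1-p_D}\big(\mathbb E[P]-\widehat P\big). \tag{11}$$

The second identity needs only a finite mean.

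Since $e^{-\mu p}$ is strictly decreasing in $p$, the difference $\mathbb E[P]-\widehat P=-\mathrm{Cov}(P,e^{-\mu P})/M_P(\mu)$ is positive unless $P$ is constant. Hence the peak expression of [1] is exact if and only if $P$ is constant. When $\mathbb E[P^2]<\infty$, its average AoI expression is exact if and only if $P$ is constant or $\tau=0$.

## IV. Numerical Results

We start with two checks. For $P=0$ and $T_o=\tau=0$, the system is an M/M/1/1 queue. Equations (9) and (10) give $\frac1\lambda+\frac2\mu-\frac1{\lambda+\mu}$ and $\frac1\lambda+\frac2\mu$, in agreement with [6].

The second check confirms the discrepancy without using (1). Take $T_o=\tau=0$, $\lambda=\mu=1$, and $P$ exponential with mean one. A packet is then delivered exactly when its cycle contains a tick, which has probability $1-\frac12e^{-P}$ given $P$. So three quarters of the packets are delivered. Their time stamps are $2/\frac34=\frac83$ apart on average, and their mean computation time is $(1-\frac18)/\frac34=\frac76$. The average peak AoI is therefore $\frac83+\frac76+1=\frac{29}6$. This agrees with (10), whereas [1] gives $\frac{14}{3}$.

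The table evaluates both sets of formulas for the same $\lambda$, $\mu$ and $P$.

| $T_o$ | $\tau$ | Average AoI, (9) | Average AoI, [1] | Peak AoI, (10) | Peak AoI, [1] |
|---|---|---|---|---|---|
| 0 | 0 | 4.000 | 4.000 | 4.833 | 4.667 |
| 1 | 0 | 4.087 | 4.087 | 5.354 | 5.304 |
| 1 | 1 | 3.958 | 3.960 | 5.163 | 5.144 |

For the Gamma computation times with shape $k$ used in [1], we have $\widehat P=\mathbb E[P]/(1+\mu\mathbb E[P]/k)$. The corrected formulas are thus as easy to evaluate as the original ones. We have not repeated the numerical optimization of [1].
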